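# A SHORT PROOF OF QI'S BOUNDS FOR THE BEST RANK-ONE APPROXIMATION RATIO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Qi's bounds for the best rank-one approximation ratio of real finite dimensional general, symmetric, and biquadratic tensor spaces. One induction on slices yields all the lower bounds, including the known extension of the symmetric bound from order three to every order. The only nontrivial step is Kellogg's gradient inequality, which we prove by averaging a trigonometric polynomial over equally spaced angles. This replaces the appeal to the equality of the symmetric and nonsymmetric spectral norms. We also correct one constant in Qi's paper and give a sharper lower bound for real symmetric tensors, which is exact for order three in dimensions 2, 5, 8, 14, and 26.

**Key words.** tensors, best rank-one approximation ratio, Kellogg's inequality, bounds

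## 1. Introduction

The best rank-one approximation ratio of a tensor space measures how much of a tensor one rank-one term is guaranteed to capture. Qi [13] introduced it to obtain a convergence rate for the greedy rank-one update algorithm. He bounded it for general, symmetric, and biquadratic tensors [13, Theorems 3.1, 4.3, and 5.1].

For general tensors, the lower bound has a one-line proof by decomposition into fibers [11, section 2.1], and we do not shorten that proof. The difficulty lies in the symmetric bound, which we take as the main theorem. There only symmetric rank-one tensors are allowed. Qi obtained the bound for order three by quoting the equality of the symmetric and nonsymmetric spectral norms, and he conjectured it for higher orders. That equality is a theorem of Banach [2]; see also [7], [17]. The shortest proofs of the bound known to us combine fibers with Banach's theorem, which is usually reached in one of two ways.

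- One takes a maximizer of the multilinear form and replaces pairs of its arguments by their bisectors. A second extremal choice or a limiting process then makes all the arguments agree [3], [12].
- One uses Kellogg's gradient inequality [9], which is equivalent to Banach's theorem (see [5, section 1]). It follows from an inequality for trigonometric polynomials [6], whose standard proofs count zeros, derive an interpolation formula, or use the Gauss–Lucas theorem [14], [15].

We follow the second route, but need none of these tools. We subtract $a\cos m\theta+b\sin m\theta$, factor out $\sin^2\theta$, and observe that one of $m$ numbers with a nonnegative average is nonnegative. No maximizer is selected, and even the spectral theorem for matrices is not used.

Slicing and the comparison with $a\cos m\theta+b\sin m\theta$ are classical ideas. The averaging step is related to the interpolation formula of M. Riesz [15] and to estimates at Chebyshev points such as [8], although we have not found it in this form. The statements in section 2 are known (see [9] and [10, Theorem 1.4]); our contribution there is the proof.

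The next section contains the whole proof of the lower bounds. In sections 3, 4, and 5, we specialize it to Qi's three spaces and prove his upper bounds. Section 6, which is not needed for these results, sharpens the symmetric bound. Two open questions are stated in section 7.

## 2. General discussion

Let $m_1,\dots,m_r\ge1$ and $2\le n_1\le\dots\le n_r$. Consider

$$\mathbb W=\mathrm{Sym}^{m_1}(\mathbb R^{n_1})\otimes\cdots\otimes\mathrm{Sym}^{m_r}(\mathbb R^{n_r})$$

with the Frobenius norm $\|\cdot\|$. Juxtaposition denotes contraction. For example, if $\mathcal A\in\mathrm{Sym}^m(\mathbb R^n)$, then $\mathcal Ax^m$ is a number and $\mathcal Ax^{m-1}$ is a vector. Define

$$\rho(\mathcal A)=\max_{\|x_1\|=\dots=\|x_r\|=1}|\mathcal Ax_1^{m_1}\cdots x_r^{m_r}|,\qquad \mathrm{App}(\mathbb W)=\inf_{\mathcal A\in\mathbb W\setminus\{0\}}\frac{\rho(\mathcal A)}{\|\mathcal A\|}.$$

For general, symmetric, and biquadratic tensors, $\rho$ is the quantity denoted in [13] by $\sigma$, $\rho$, and $\rho_B$, respectively.

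**Lemma 2.1** (Kellogg's inequality). *Let $m\ge1$, $n\ge2$, and $\mathcal A\in\mathrm{Sym}^m(\mathbb R^n)$. Then $\|\mathcal Ax^{m-1}\|\le\rho(\mathcal A)$ for every unit vector $x$.*

*Proof.* Write $\mathcal Ax^{m-1}=ax+by$ with a unit vector $y\perp x$, so that $a=\mathcal Ax^m$ and $b=\mathcal Ax^{m-1}y$. Put $c=\cos\theta$, $s=\sin\theta$, and

$$T(\theta)=a\cos m\theta+b\sin m\theta=a\,\mathrm{Re}(c+is)^m+b\,\mathrm{Im}(c+is)^m.$$

The binomial expansions of $\mathcal A(cx+sy)^m$ and $T$ both begin with $ac^m+mbc^{m-1}s$, and all later terms contain $s^2$. Hence

$$\mathcal A(cx+sy)^m=T(\theta)+s^2q(\theta),\tag{2.1}$$

where $q$ is a trigonometric polynomial of degree less than $m$. The average of $q$ over any $m$ equally spaced angles $\theta_0+2\pi k/m$ is therefore its constant term. Replacing $\mathcal A$ by $-\mathcal A$ if necessary, we may assume that this term is nonnegative.

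Now $T=\sqrt{a^2+b^2}$ at $m$ equally spaced angles. At one of them $q\ge0$, and there (2.1) gives $\rho(\mathcal A)\ge\sqrt{a^2+b^2}=\|\mathcal Ax^{m-1}\|$. □

**Theorem 2.2.** *For every $\mathcal A\in\mathbb W$,*

$$\|\mathcal A\|^2\le\frac{n_1^{m_1}\cdots n_r^{m_r}}{n_r}\,\rho(\mathcal A)^2 .$$

*Proof.* We use induction on the order. For vectors, $\|\mathcal A\|=\rho(\mathcal A)$. Otherwise, fix the first index to obtain slices $\mathcal A_1,\dots,\mathcal A_{n_1}$. They lie in the space with $m_1$ lowered by one, the first factor being omitted if $m_1=1$.

For unit vectors $x_1,\dots,x_r$, the symmetric tensor $\mathcal B=\mathcal Ax_2^{m_2}\cdots x_r^{m_r}$ satisfies $\rho(\mathcal B)\le\rho(\mathcal A)$. The number $\mathcal A_ix_1^{m_1-1}x_2^{m_2}\cdots x_r^{m_r}$ is the $i$th component of $\mathcal Bx_1^{m_1-1}$. So Lemma 2.1 gives $\rho(\mathcal A_i)\le\rho(\mathcal A)$. Apply the induction hypothesis to the $n_1$ terms of $\|\mathcal A\|^2=\sum_i\|\mathcal A_i\|^2$. □

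## 3. General tensors

Taking every $m_j=1$ in Theorem 2.2 gives [13, Theorem 3.1].

**Theorem 3.1.** *If $m\ge2$ and $2\le n_1\le\dots\le n_m$, then*

$$\mathrm{App}(\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_m})\ge\frac1{\sqrt{n_1\cdots n_{m-1}}}.$$

In this case Lemma 2.1 is needed only for vectors, and the induction reduces to the fiber argument of [11].

## 4. Symmetric tensors

Define the symmetric tensors $\mathcal A^{(m,n)}$ and the numbers $\bar\mu_{m,n}$ as in [13]:

$$\begin{aligned}
\mathcal A^{(m,n)}x^m&=(x^\top x)^k, & \bar\mu_{m,n}&=1/\|\mathcal A^{(m,n)}\| &&\text{if } m=2k,\\
\mathcal A^{(m,n)}x^m&=(x^\top x)^k\textstyle\sum_ix_i, & \bar\mu_{m,n}&=\sqrt n/\|\mathcal A^{(m,n)}\| &&\text{if } m=2k+1.
\end{aligned}$$

The next theorem covers the bounds of [13, Theorem 4.3] and also Conjecture 2 of that paper.

**Theorem 4.1.** *For all $m,n\ge2$,*

$$\frac1{\sqrt{n^{m-1}}}\le\mathrm{App}(\mathrm{Sym}^m(\mathbb R^n))\le\bar\mu_{m,n}.$$

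*Moreover,*

$$\bar\mu_{2,n}=\frac1{\sqrt n},\qquad\bar\mu_{3,n}=\sqrt{\frac3{n+2}},\qquad\bar\mu_{4,n}=\sqrt{\frac3{n^2+2n}}.$$

*In particular, $\mathrm{App}(\mathrm{Sym}^2(\mathbb R^n))=1/\sqrt n$.*

*Proof.* The lower bound is Theorem 2.2 with $r=1$. The upper bound holds because $\rho(\mathcal A^{(m,n)})$ equals $1$ for even $m$ and, by the Cauchy–Schwarz inequality, $\sqrt n$ for odd $m$.

The tensor $\mathcal A^{(2,n)}$ is the identity matrix. The entries of $\mathcal A^{(3,n)}$ and $\mathcal A^{(4,n)}$ are

$$\tfrac13(\delta_{ij}+\delta_{ik}+\delta_{jk})\qquad\text{and}\qquad\tfrac13(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).$$

In each case, the three terms in parentheses have squared norm $n^2$ and pairwise inner products $n$. Both tensors therefore have squared norm $(3n^2+6n)/9=(n^2+2n)/3$. □

The value $\bar\mu_{3,n}=\sqrt{6/(n+5)}$ printed in [13, (4.6)] comes from a miscount of the off-diagonal entries. Since $3/(n+2)<6/(n+5)$ for $n\ge2$, the printed upper bound on the ratio remains true and follows from Theorem 4.1.

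For $m=3$, the case treated in [13], the polynomial in (2.1) is simply

$$q(\theta)=3(a+\mathcal Axy^2)\cos\theta+(b+\mathcal Ay^3)\sin\theta .$$

The averaging step then says only that three unit vectors at mutual angles of $120^\circ$ sum to zero.

Banach's theorem was not used, but it follows. Lemma 2.1 gives $\rho(\mathcal Ay)\le\rho(\mathcal A)$ for every unit vector $y$. By iteration, $|\mathcal Ay_1\cdots y_m|\le\rho(\mathcal A)$ for all unit vectors $y_1,\dots,y_m$. This recovers Theorem 4.1 and Conjectures 1 and 3 of [13].

## 5. Biquadratic tensors

Let $\mathbb B_{n,p}=\mathrm{Sym}^2(\mathbb R^n)\otimes\mathrm{Sym}^2(\mathbb R^p)$. The following is [13, Theorem 5.1].

**Theorem 5.1.** *If $2\le n\le p$, then*

$$\frac1{\sqrt{n^2p}}\le\mathrm{App}(\mathbb B_{n,p})\le\frac1{\sqrt{np}}.$$

*Proof.* The lower bound is Theorem 2.2 with $r=2$ and $m_1=m_2=2$. For the upper bound, the tensor $I_n\otimes I_p$ has $\rho=1$ and squared norm $np$. □

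## 6. A sharper bound for symmetric tensors

The induction in Theorem 2.2 uses Lemma 2.1 one component at a time. Averaging the full inequality gives more.

**Theorem 6.1.** *For all $m,n\ge2$,*

$$\mathrm{App}(\mathrm{Sym}^m(\mathbb R^n))^2\ge\frac{(m-1)!}{n(n+2)\cdots(n+2m-4)}.\tag{6.1}$$

*Equality holds if there is a real harmonic form $f$ of degree $m$ on $\mathbb R^n$ with $\|\nabla f(x)\|=m\|x\|^{m-1}$.*

*Proof.* Let $k=m-1$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$. The Hermite polynomials $H_\alpha=e^{-\Delta/2}x^\alpha$ are orthogonal for the law of $g$, with $\mathbb EH_\alpha(g)^2=\alpha!$.

Let $\mathcal B\in\mathrm{Sym}^k(\mathbb R^n)$, and write $\mathcal Bx^k=\sum_{|\alpha|=k}c_\alpha x^\alpha$. This form differs from $\sum c_\alpha H_\alpha$ by a polynomial of lower degree, which vanishes if the form is harmonic. Hence

$$\mathbb E(\mathcal Bg^k)^2\ge\sum_{|\alpha|=k}\alpha!\,c_\alpha^2=k!\,\|\mathcal B\|^2,$$

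with equality in the harmonic case. Summing over the slices of $\mathcal A\in\mathrm{Sym}^m(\mathbb R^n)$ and using Lemma 2.1, we obtain

$$k!\,\|\mathcal A\|^2\le\mathbb E\|\mathcal Ag^k\|^2\le\rho(\mathcal A)^2\,\mathbb E\|g\|^{2k}.\tag{6.2}$$

Since $\mathbb E\|g\|^{2k}=n(n+2)\cdots(n+2k-2)$, this proves (6.1).

Suppose that $f=\mathcal Ax^m$ has the stated properties. The forms of the slices are $\partial_if/m$, which are harmonic. Also $\|\mathcal Ax^k\|=\|x\|^k$, so $\rho(\mathcal A)=1$ by Lemma 2.1 and the Cauchy–Schwarz inequality. Both inequalities in (6.2) are then equalities. □

Since $(n+2j)/(j+1)<n$ for $n\ge3$ and $j\ge1$, (6.1) strictly improves the lower bound of Theorem 4.1 when $m,n\ge3$. For $n=2$, the form $\mathrm{Re}(x_1+ix_2)^m$ gives equality, and we recover the value in [1, Theorem 1.1].

Cartan [4] constructed harmonic cubic forms with $\|\nabla f\|=3\|x\|^2$ in dimensions 5, 8, 14, and 26. Therefore

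$$\mathrm{App}(\mathrm{Sym}^3(\mathbb R^n))=\sqrt{\frac2{n(n+2)}}\qquad\text{for } n=2,5,8,14,26.$$

Tkachev [16] studies closely related extremal problems for cubic forms and computes the squared ratio $2/35$ for Cartan's cubic in five variables. We claim no priority for the cubic case. Other bounds for symmetric tensors of arbitrary order are given in [10, Theorem 1.2].

## 7. Two open questions

1. The bound (6.1) is not always exact, since $\mathrm{App}(\mathrm{Sym}^3(\mathbb R^3))=1/\sqrt7$ by [1, Corollary 1.6]. What is $\mathrm{App}(\mathrm{Sym}^3(\mathbb R^4))$?
2. For which pairs $(m,n)$ is (6.1) exact up to a fixed constant factor? In particular, does one absolute constant work for all $m$ and $n$?
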